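\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\dev}{\operatorname{dev}}

\begin{document}
\begin{frontmatter}

\title{Emergency Vertex Cover with Few Stations: The Exact Two-Station Ratio and the Rate of Convergence to One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Emergency Vertex Cover problem (Em-VC), stations at the vertices of a connected graph with positive edge lengths receive budgets of minimum total size, so that every edge can be reached and traversed from some station. Let $\rho_\ell$ be the worst-case ratio between the optimum with at most $\ell$ stations and the unrestricted optimum. Niu and Jia proved $\rho_2\le 5/4$ and gave upper bounds on $\rho_\ell$ that decrease to $\sqrt5-1$. We show that $\rho_2=88/73$, which is already below $\sqrt5-1$, and that $\rho_\ell$ tends to $1$. The rate of convergence is governed by $r_3(N)$, the largest size of a subset of $\{1,\ldots,N\}$ with no three-term arithmetic progression: as $N\to\infty$, the least station limit that guarantees the factor $1+1/N$ is
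\[
\exp\left(\Theta\left(\frac{(\log N)^2}{\log (N/r_3(N))}\right)\right).
\]
Known estimates for $r_3$ then place $\rho_\ell-1$ between $\exp(-O((\log\ell)^{2/3}))$ and $\exp(-\Omega((\log \ell)^{9/17}))$ for large $\ell$. All lower bounds hold on trees of maximum degree three.
\end{abstract}

\begin{keyword}
Emergency vertex cover \sep Coverage with few stations \sep Approximation algorithms \sep Sum of radii \sep Progression-free sets
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Planning an emergency service involves two decisions: where to open stations, and how far each station should be equipped to respond. Classical covering models fix the response range and minimize the number of stations~\cite{toregas1971}. Models such as broadcast domination instead let the ranges vary and minimize their sum~\cite{heggernes2006}. An optimal solution of the second kind may use many stations of very different sizes. Since a service can usually operate only a few sites, it is natural to ask how much is lost by limiting their number.

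Angel et al.~\cite{angel2026} introduced Emergency Vertex Cover (Em-VC), a model with variable ranges in which the demands are the edges of a network. A station serves an edge if its budget pays for travelling to the edge and along its whole length. They showed that the problem is NP-hard and that the best single station is a $4/3$-approximation. Niu and Jia~\cite{niu2026} studied the worst-case ratio $\rho_\ell$ between the best solution with at most $\ell$ stations and the unrestricted optimum. Their main theorem on ordinary coverage states that $\rho_\ell\le\alpha_\ell$, where
\[
\alpha_1=\frac43,\qquad \alpha_\ell=1+\frac{\alpha_{\ell-1}}{4+\alpha_{\ell-1}}.
\]
This gives $\alpha_2=5/4$, and $\alpha_\ell$ decreases to $\sqrt5-1\approx1.2361$. They asked whether these bounds are tight.

We show that they are not tight for any $\ell\ge2$. Our first result is the exact value
\[
\rho_2=\frac{88}{73}\approx1.2055
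\]
(Theorem~\ref{thm:two}). Two stations therefore give a better guarantee than the recurrence provides for any number of stations. We arrange the stations of an optimal solution in a tree and compare three ways of cutting this tree in two. A weighted combination of the resulting estimates gives the upper bound, and a graph on $19$ vertices attains it.

For large station limits, we prove that $\rho_\ell\to1$ and identify what controls the convergence. Let $L(N)$ be the least $\ell$ with $\rho_\ell\le1+1/N$, and let $r_3(N)$ be the largest size of a subset of $\{1,\ldots,N\}$ containing no three-term arithmetic progression. Theorem~\ref{thm:rate} states that
\[
\log L(N)=\Theta\left(\frac{(\log N)^2}{\log(N/r_3(N))}\right)
\qquad\text{as }N\to\infty.
\]
Progressions enter as follows. Lay out a chain of stations on a line as abutting intervals. If three interval endpoints nearly form an arithmetic progression, then one station at the middle point replaces all stations between the outer points at almost no extra cost. The upper bound extends this observation from chains to trees, and the lower bound builds instances from progression-free sets.

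Known estimates for $r_3(N)$ turn this characterization into
\[
\exp\bigl(-C(\log\ell)^{2/3}\bigr)\le\rho_\ell-1\le\exp\bigl(-c(\log\ell)^{9/17}\bigr)
\]
for absolute constants $c,C>0$ and all large $\ell$. Thus, the loss decays faster than every power of $1/\log\ell$, but more slowly than every positive power of $1/\ell$. The upper bound is constructive: the number of stations of a given solution can be reduced in polynomial time.

\section{Related work}
\label{sec:related}

The two papers on Em-VC are the closest to this one. Angel et al.~\cite{angel2026} observed that two stations can be merged at no cost when a vertex lies at exactly the right position between them. Our merging rules are approximate versions of this principle for many stations at once. Our lower-bound instances are obtained by applying their expanded-graph construction to a path. Niu and Jia~\cite{niu2026} let a large station absorb the components around it and combined the costs of several candidate solutions linearly. Our two-station proof follows the same pattern, with a different decomposition and different candidates. They also gave exact algorithms for fixed station limits and studied fault-tolerant coverage, which we do not consider.

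Chambers et al.~\cite{chambers2011} studied a similar question for connected range assignment, where disks centered at given points must have a connected intersection graph. Using a longest path in that graph, they obtained the factor $3/2$ for one disk, $4/3$ for two disks, and $5/4$ for two disks on a line. A heaviest path also underlies our analysis for large station limits.

For the minimum sum of radii problem, Charikar and Panigrahy~\cite{charikar2004} gave a constant-factor approximation. Grandoni, Gupta, and Yadav~\cite{grandoni2026} recently obtained a randomized polynomial-time approximation scheme, and a deterministic scheme appears in~\cite{outliers2027}. Our results imply that enumerating solutions with a bounded number of stations is an approximation scheme for Em-VC, but in view of these works the existence of a scheme is not our main point. Those algorithms are measured against an optimum with the same number of centers, so their guarantees do not bound $\rho_\ell$.

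Behrend~\cite{behrend1946} constructed large progression-free sets. Kelley and Meka~\cite{kelley2023} proved an upper bound on $r_3(N)$ of the same shape, which was sharpened by Bloom and Sisask~\cite{bloom2023} and by Raghavan~\cite{raghavan2026}. Sets avoiding approximate progressions were studied by Fraser, Saito, and Yu~\cite{fraser2017} and by R\"odl and Sales~\cite{rodl2021}. Fraser, Shmerkin, and Yavicoli~\cite{fraser2019} related the dimension of such sets to the size of progression-free sets of integers. Lemma~\ref{lem:count} adapts their argument of repeated subdivision into residue classes, and the use of Cantor sets with progression-free digits also comes from this line of work. Two additional difficulties arise here. The upper bound must handle branching trees of stations, and the lower bound must handle stations at the midpoints of the gaps of the Cantor set.

\section{Problem formulation}
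\label{sec:model}

\subsection{Response costs and station limits}

Throughout, $G=(V,E)$ is a finite connected simple graph with at least one edge, positive edge lengths $w(e)$, and shortest-path distance $d$. The response cost of a vertex $v$ for an edge $e=\{r,s\}$ is
\[
c_v(e)=\min\{d(v,r),d(v,s)\}+w(e).
\]
For all vertices $u,v$ and each endpoint $z$ of $e$, the triangle inequality gives
\begin{equation}
\label{eq:triangle}
c_u(e)\le d(u,v)+c_v(e),\qquad d(v,z)\le c_v(e).
\end{equation}
A solution assigns a budget $p_v\ge0$ to every vertex, and the vertices with positive budget are its stations. Station $v$ covers $e$ if $p_v\ge c_v(e)$. A solution is feasible if every edge is covered, and its cost is $\sum_vp_v$. When a construction places several stations at one vertex, we keep only the largest.

We write $\OPT$ for the minimum cost of a feasible solution and $A_\ell$ for the minimum cost with at most $\ell$ stations. Define
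\[
\rho_\ell=\sup_{G,w}\frac{A_\ell}{\OPT},
\qquad
L(N)=\min\left\{\ell:\rho_\ell\le1+\frac1N\right\}.
\]
The sequence $\rho_\ell$ is nonincreasing. The finiteness of $L(N)$ is part of what we prove.

For fixed $\ell$, an optimal solution with at most $\ell$ stations can be found in polynomial time, since the budget of a station $v$ may be taken from the values $c_v(e)$~\cite{niu2026}. Hence $\rho_\ell$ is also the exact approximation ratio of this algorithm.

\subsection{Progression-free sets}

A set is progression-free if it contains no $x<y<z$ with $x+z=2y$. Put $\theta(N)=r_3(N)/N$. We use two results from the literature. There are absolute constants $c,C>0$ such that, for all large $N$,
\begin{equation}
\label{eq:roth}
\exp\bigl(-C(\log N)^{1/2}\bigr)\le\theta(N)\le\exp\bigl(-c(\log N)^{1/9}\bigr).
\end{equation}
The lower bound is due to Behrend~\cite{behrend1946} and the upper bound to Bloom and Sisask~\cite{bloom2023}. In particular, $\theta(N)\to0$.

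We also need two standard inequalities. For positive integers $J\le J'$ and $k$,
\begin{equation}
\label{eq:theta}
\theta(J')\le2\theta(J),
\qquad
\theta\bigl((2J)^k\bigr)\ge\left(\frac{\theta(J)}2\right)^k.
\end{equation}
For the first, cover $\{1,\ldots,J'\}$ by at most $2J'/J$ blocks of $J$ consecutive integers. For the second, take the integers whose $k$ digits in base $2J$ all lie in a largest progression-free subset of $\{0,\ldots,J-1\}$. No carries occur in the equation $x+z=2y$, so these integers form a progression-free set.

\section{Cluster trees and basic properties}
\label{sec:trees}

\subsection{From solutions to cluster trees}

For $F\subseteq E$, let $V(F)$ be the set of endpoints of the edges in $F$. A \emph{cluster tree} with tolerance $\sigma\ge1$ is a tree $T$ in which each node $i$ has a weight $p_i>0$ and a nonempty set $E_i\subseteq E$, subject to the following conditions.
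\begin{enumerate}
\item[(T1)] The sets $E_i$ cover $E$, and $V(E_i)\cap V(E_j)\ne\varnothing$ whenever $i$ and $j$ are adjacent in $T$.
\item[(T2)] $c_v(e)\le2p_i$ for all $v\in V(E_i)$ and $e\in E_i$.
\item[(T3)] Some station with budget $\sigma p_i$ covers all of $E_i$.
\end{enumerate}
We call a vertex of $V(E_i)\cap V(E_j)$ a \emph{contact vertex} of the tree edge $ij$.

\begin{lemma}[Tree representation]
\label{lem:tree}
A feasible solution of cost $S$ in which every station covers some edge yields a cluster tree with tolerance $1$ and total weight $S$. In particular, there is such a tree of total weight $\OPT$.
\end{lemma}

\begin{proof}
Take the stations as nodes and their budgets as weights, and let $E_i$ be the set of edges covered by station $i$. Then (T3) holds, and~\eqref{eq:triangle} gives (T2). Join $i$ and $j$ when $V(E_i)$ meets $V(E_j)$. The resulting graph is connected, because $G$ is connected and every edge is covered. Any of its spanning trees satisfies (T1).
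\end{proof}

A \emph{subtree} is a connected set $K$ of nodes. Write $p(K)=\sum_{i\in K}p_i$ and $E(K)=\bigcup_{i\in K}E_i$, and define its single-station cost by
\[
M(K)=\min_{v\in V}\max_{e\in E(K)}c_v(e).
\]
We set $p(\varnothing)=M(\varnothing)=0$. A partition of $T$ into subtrees $K_1,\ldots,K_\ell$ gives $A_\ell\le\sum_jM(K_j)$.

\subsection{Covering a subtree with one station}

Suppose that a node or a tree edge is deleted from a subtree. Each resulting component $K'$ is rooted at its node next to the deleted element. Its \emph{depth} $\delta(K')$ is the largest total node weight of a path in $K'$ that starts at the root. Clearly, $\delta(K')\le p(K')$.

\begin{lemma}[Merging bounds]
\label{lem:merge}
Let $K$ be a subtree of a cluster tree with tolerance $\sigma$.
\begin{enumerate}
\item[(a)] $c_v(e)\le2p(K)$ for all $v\in V(E(K))$ and $e\in E(K)$.
\item[(b)] If deleting a tree edge splits $K$ into $K_1$ and $K_2$, then
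\[
M(K)\le2\max\{\delta(K_1),\delta(K_2)\}.
\]
\item[(c)] If $u\in K$ and $K_1,\ldots,K_q$ are the components of $K-u$, then
\[
M(K)\le\sigma p_u+2\max_j\delta(K_j),
\]
where an empty maximum is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i_1,\ldots,i_k$ be a path in $T$, let $v_0\in V(E_{i_1})$, and let $e\in E_{i_k}$. For $1\le j<k$, choose a contact vertex $v_j$ of $i_ji_{j+1}$. By (T2) and~\eqref{eq:triangle}, we have $d(v_{j-1},v_j)\le2p_{i_j}$ and $c_{v_{k-1}}(e)\le2p_{i_k}$. Therefore,
\[
c_{v_0}(e)\le2(p_{i_1}+\cdots+p_{i_k}).
\]
This proves (a). For (b), apply this estimate from a contact vertex of the deleted edge. For (c), use the station that (T3) provides for $u$. It is within distance $\sigma p_u$ of the contact vertices of all tree edges at $u$, and the estimate applies from each of them.
\end{proof}

\subsection{Instances defined by points on a line}

Let $Z\subset\mathbb R$ be a finite set with at least two points. A \emph{gap} is a closed interval between consecutive points of $Z$. The graph $G(Z)$ has one vertex for each point of $Z$. For each gap, add a vertex at its midpoint and join it to the two endpoints of the gap and to a new leaf. These three edges each have half the length of the gap. Thus $G(Z)$ is a tree of maximum degree three.

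The points of $Z$ and the gap midpoints are called \emph{positions}. For $a<b$ in $Z$, let $\dev(a,b)$ be the distance from $(a+b)/2$ to the nearest position.

\begin{lemma}[Lower bound on a line]
\label{lem:line}
In $G(Z)$, we have $\OPT=(\max Z-\min Z)/2$. For each $\ell\ge1$, there are points $\min Z=a_0<\cdots<a_q=\max Z$ of $Z$, with $q\le\ell$, such that
\[
A_\ell\ge\OPT+\sum_{j=1}^q\dev(a_{j-1},a_j).
\]
\end{lemma}

\begin{proof}
Take a feasible solution with at most $\ell$ stations. Moving a station from an added leaf to its neighbor increases no response cost, so we may assume that all stations are at positions. A station at position $s$ with budget $p$ covers the pendant edge added for a gap exactly when $[s-p,s+p]$ contains that gap.

Start with $a_0=\min Z$. While $a_{j-1}<\max Z$, choose a station whose interval contains the gap beginning at $a_{j-1}$, and let $a_j$ be the largest point of $Z$ in that interval. No station is chosen twice. If the $j$th station is at $s$, its budget is at least
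\[
\max\{s-a_{j-1},a_j-s\}
=\frac{a_j-a_{j-1}}2+\left|s-\frac{a_{j-1}+a_j}2\right|.
\]
Summing shows that the cost is at least $(\max Z-\min Z)/2+\sum_j\dev(a_{j-1},a_j)$. Finally, placing at each midpoint a station whose budget is half the length of its gap gives a feasible solution of cost $(\max Z-\min Z)/2$.
\end{proof}

\section{The exact approximation ratio for two stations}
\label{sec:two}

In this section, $T$ is a cluster tree with tolerance $1$ and total weight $S=\OPT$. The \emph{excess} of a subtree $K$ is $\ex(K)=M(K)-p(K)$.

\subsection{Upper bounds on the excess}

\begin{lemma}
\label{lem:excess}
Let $u$ be a node of a subtree $K$, and let $x$ be the largest weight of a component of $K-u$, with $x=0$ if $K=\{u\}$. Then
\[
M(K)\le p_u+2x,\qquad \ex(K)\le x,\qquad \ex(K)\le|p(K)-2x|.
\]
Moreover, $\ex(K)\le p(K)/3$.
\end{lemma}

\begin{proof}
If $K=\{u\}$, all claims follow from (T3). Otherwise, the first bound follows from Lemma~\ref{lem:merge}(c), and it implies the second because $p(K)\ge p_u+x$. Applying Lemma~\ref{lem:merge}(b) to the edge between $u$ and a heaviest component gives $M(K)\le2\max\{x,p(K)-x\}$, which is the third bound.

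For the last claim, choose $u$ to be a weighted centroid of $K$, that is, a node for which $x\le p(K)/2$. Then $3\ex(K)\le2x+(p(K)-2x)=p(K)$.
\end{proof}

For $K=T$, the last claim is the $4/3$ guarantee of~\cite{angel2026}.

\subsection{Three ways to cut the tree}

\begin{lemma}
\label{lem:twoupper}
Every instance satisfies $A_2\le\frac{88}{73}\OPT$.
\end{lemma}

\begin{proof}
Put $\Delta=A_2-S$. We must show $73\Delta\le15S$, so we may assume $\Delta>0$. Then $T$ has at least two nodes. Let $u$ be a weighted centroid of $T$. Let $X$ and $Y$ be the two heaviest components of $T-u$, with weights $x\ge y$. If there is only one component, take $Y=\varnothing$. Set $g=x-y$. Since $p_u\le S-x-y$ and $x\le S/2$, Lemma~\ref{lem:excess} applied to $T$ gives
\begin{equation}
\label{eq:single}
\Delta\le g,\qquad \Delta\le S-2x.
\end{equation}
In particular, $g>0$.

Root $T$ at $u$. Consider the nodes of $X$ whose descendants, including the node itself, have total weight at least $g$. The root of $X$ is such a node. Let $v$ be one farthest from $u$, let $W$ be its subtree of descendants, and put $b=p(W)$. Let $R$ be a heaviest component of $W-v$, or $R=\varnothing$ if $W=\{v\}$, and put $r=p(R)$. By the choice of $v$,
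\[
0\le r<g\le b\le x.
\]
We cut off $Y$, $W$, and $R$ in turn, using Lemma~\ref{lem:excess} on both sides of each cut.

\smallskip
\noindent\textit{Cutting off $Y$.}
The set $X$ is a heaviest component of $(T-Y)-u$, so
\[
\Delta\le\ex(Y)+\ex(T-Y)\le\frac y3+|S-y-2x|.
\]
If $S-y-2x<0$, then~\eqref{eq:single} gives $\Delta\le4y/3-\Delta$. Hence $y\ge3\Delta/2$, $x=y+g\ge5\Delta/2$, and $S\ge2x+\Delta\ge6\Delta$, which suffices. We may therefore assume $S-y-2x\ge0$. Then
\begin{equation}
\label{eq:cutY}
\Delta\le S-2x-\frac23y=S-\frac83x+\frac23g\le S-\frac83b+\frac23g.
\end{equation}

\noindent\textit{Cutting off $W$.}
Since $x-b\le x-g=y$, all components of $(T-W)-u$ have weight at most $y$. Thus $M(T-W)\le p_u+2y\le S-g$. Also, $M(W)\le b+\min\{b/3,r\}$. Consequently,
\begin{equation}
\label{eq:cutW}
\Delta\le\frac43b-g,\qquad \Delta\le b-g+r.
\end{equation}

\noindent\textit{Cutting off $R$.}
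Since $x-r>y$, the heaviest component of $(T-R)-u$ has weight $x-r$. Thus $M(T-R)\le p_u+2(x-r)\le S+g-2r$. Together with $M(R)\le4r/3$, this gives
\begin{equation}
\label{eq:cutR}
\Delta\le g-\frac23r.
\end{equation}

Multiply the four inequalities in~\eqref{eq:cutY}--\eqref{eq:cutR} by $15$, $18$, $16$, and $24$, in this order, and add them:
\begin{align*}
73\Delta&\le(15S-40b+10g)+(24b-18g)\\
&\qquad+(16b-16g+16r)+(24g-16r)=15S.\qedhere
\end{align*}
\end{proof}

\subsection{A matching lower-bound instance}

\begin{theorem}[Approximation with two stations]
\label{thm:two}
$\rho_2=88/73$. Consequently, for every $\ell\ge2$,
\[
\rho_\ell\le\frac{88}{73}<\sqrt5-1<\alpha_\ell.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:twoupper} gives the upper bound. For the lower bound, take $G(Z)$ with
\[
Z=\{0,4,12,92,128,140,146\}.
\]
Here $\OPT=73$, and the gap midpoints are $2,8,52,110,134,143$. We have $\dev(0,146)=19$. The possible splitting points $a$ give the following values:
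\[
\begin{array}{c|ccccc}
a&4&12&92&128&140\\ \hline
\dev(0,a)&0&2&6&12&18\\
\dev(a,146)&17&13&9&3&0
\end{array}
\]
The two deviations in each column sum to at least $15$. By Lemma~\ref{lem:line}, $A_2\ge73+15=88$.
\end{proof}

\section{Approximation for large station limits}
\label{sec:upper}

Fix an integer $N$ with $\theta(N)<1/2$, and set
\[
B=2N^2,\qquad
\eta=\frac{\log\bigl(1/(2\theta(N))\bigr)}{\log B},\qquad
\gamma=\frac\eta{12}.
\]
Thus $B^{-\eta}=2\theta(N)$, and $0<\eta<1$ because $1/N\le\theta(N)<1/2$. We first merge stations for as long as this is cheap. We then show that almost all the weight lies on a bounded number of nodes.

\subsection{Irreducible cluster trees}
\label{sec:irreducible}

Regard the tree of Lemma~\ref{lem:tree} as having tolerance $\sigma=1+1/N$. Suppose that a subtree $K$ with at least two nodes satisfies $M(K)\le\sigma p(K)$. Contract it to one node with weight $p(K)$ and edge set $E(K)$. Condition (T1) is preserved, (T2) follows from Lemma~\ref{lem:merge}(a), and (T3) holds by the choice of $K$. Neither the total weight nor the tolerance changes, so repeated contractions do not accumulate error.

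When no contraction is possible, we call the tree \emph{irreducible}. Let $K$ be a subtree of an irreducible tree with at least two nodes, so that $M(K)>\sigma p(K)$. If a tree edge splits $K$ into $K_1$ and $K_2$, then Lemma~\ref{lem:merge}(b) gives
\begin{equation}
\label{eq:irredge}
2\max\{\delta(K_1),\delta(K_2)\}>\left(1+\frac1N\right)p(K).
\end{equation}
If $K_1,\ldots,K_q$ are the components of $K-u$, then Lemma~\ref{lem:merge}(c) gives
\begin{equation}
\label{eq:irrnode}
2\max_j\delta(K_j)>p(K)-p_u.
\end{equation}

\subsection{Sets without approximate progressions}

The next lemma adapts the subdivision argument of~\cite{fraser2019}. It will be important that its leading constant does not depend on $N$.

\begin{lemma}[Counting bound]
\label{lem:count}
Let $0<h\le D$, and let $Y\subseteq[0,D]$ be a finite set such that
\[
|x+z-2y|>\max\left\{2h,\frac{z-x}N\right\}
\]
for all $x<y<z$ in $Y$. Then $|Y|\le16(D/h)^{1-\eta}$.
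\end{lemma}

\begin{proof}
We first show that
\begin{equation}
\label{eq:smallscale}
r_3(J)\le2J^{1-\eta}\qquad\text{for }1\le J\le B.
\end{equation}
If $N\le J\le B$, then~\eqref{eq:theta} gives $\theta(J)\le2\theta(N)=B^{-\eta}\le J^{-\eta}$. If $J<N$, let $s$ be the least integer with $(2J)^s\ge N$. Then $(2J)^s\le B$, so~\eqref{eq:theta} and the preceding case give
\[
\left(\frac{\theta(J)}2\right)^s\le\theta\bigl((2J)^s\bigr)\le(2J)^{-s\eta}.
\]
This proves~\eqref{eq:smallscale}.

Put $J_0=\lfloor D/h\rfloor+1$. Choose $k\ge0$ with $B^k\le J_0<B^{k+1}$, and let $J=\lceil J_0/B^k\rceil$. Then $J\le B$ and $J_0\le JB^k\le2J_0\le4D/h$. Start with the cell $[0,JB^kh)$, which contains $Y$. In each of $k$ rounds, divide every cell into $B$ equal half-open cells. In a final round, divide every cell into $J$ cells of length $h$. Call a cell occupied if it meets $Y$.

Suppose that three occupied cells of length $\lambda$ have indices $i,i+s,i+2s$, where $s\ge1$. Points $x<y<z$ of $Y$ chosen from them satisfy
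\[
|x+z-2y|<2\lambda,\qquad z-x>s\lambda.
\]
This contradicts the hypothesis if $s\ge2N$ or if $\lambda=h$.

In each of the first $k$ rounds, group the children of a cell by their indices modulo $2N$. Each group has $N$ members, of which at most $r_3(N)$ are occupied. A cell therefore has at most $2Nr_3(N)=\theta(N)B\le B^{1-\eta}$ occupied children. In the final round, it has at most $r_3(J)$ occupied children. By the hypothesis, a cell of length $h$ contains at most two points of $Y$. Hence
\[
|Y|\le2r_3(J)B^{k(1-\eta)}\le4(JB^k)^{1-\eta}\le16(D/h)^{1-\eta}.\qedhere
\]
\end{proof}

\subsection{Weight estimates along a heaviest path}

Let $K$ be a subtree of an irreducible tree, and put $D=p(K)$. Let $Q=u_1,\ldots,u_k$ be a path of maximum weight in $K$. The components of $K-Q$ are called \emph{branches}, and we denote their weights by $R_1,\ldots,R_q$. Each branch is attached to exactly one node of $Q$.

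\begin{lemma}
\label{lem:path}
Let $0<h\le D$.
\begin{enumerate}
\item[(a)] The branches have total weight at most $D/2$.
\item[(b)] The nodes of $Q$ of weight at most $h$ have total weight at most $32ND(h/D)^\eta$.
\item[(c)] The branches of weight at most $h$ have total weight at most $64D(h/D)^\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $K$ has at least two nodes. By the maximality of $Q$, every component of $K-u_1$ has depth at most $p(Q)-p_{u_1}$. Thus~\eqref{eq:irrnode} gives $2(p(Q)-p_{u_1})>D-p_{u_1}$, and so $p(Q)>D/2$.

For the other two parts, put $x_0=0$ and $x_i=p_{u_1}+\cdots+p_{u_i}$. Given a threshold $H>0$ and numbers $\nu_1,\ldots,\nu_k\in[0,H]$, we mark indices as follows. First mark $0$. After marking $a$, mark the least $b>a$ with $\nu_{a+1}+\cdots+\nu_b\ge H$, and stop if there is none. Let $Y=\{x_i:i\text{ is marked}\}\subseteq[0,D]$. The block between two consecutive marks has sum less than $2H$, and the block after the last mark has sum less than $H$. Therefore,
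\begin{equation}
\label{eq:marks}
\sum_i\nu_i\le2H|Y|.
\end{equation}
For $a<b<c$, we will use the identity
\[
2\max\{x_b-x_a,x_c-x_b\}=(x_c-x_a)+|x_a+x_c-2x_b|.
\]

(b) Let $\nu_i=p_{u_i}$ if $p_{u_i}\le h$, and $\nu_i=0$ otherwise. Take $H=Nh$. For marked indices $a<b<c$, we have $x_c-x_a\ge2Nh$. Apply~\eqref{eq:irredge} to the path $u_{a+1},\ldots,u_c$ and its edge $u_bu_{b+1}$. This gives
\[
|x_a+x_c-2x_b|>\frac{x_c-x_a}N\ge2h.
\]
By Lemma~\ref{lem:count} and~\eqref{eq:marks}, $\sum_i\nu_i\le32Nh(D/h)^{1-\eta}$, as claimed.

(c) Call a branch small if its weight is at most $h$, and let $\nu_i$ be the total weight of the small branches attached to $u_i$. If $\nu_i>0$, applying~\eqref{eq:irrnode} to the subtree formed by $u_i$ and these branches gives $\nu_i<2h$. We may thus take $H=2h$.

For marked indices $a<b<c$, consider the subtree formed by $u_{a+1},\ldots,u_c$ and their small branches. Its weight is at least $x_c-x_a+4h$. Deleting the edge $u_bu_{b+1}$ leaves components of depths at most $x_b-x_a+h$ and $x_c-x_b+h$. By~\eqref{eq:irredge},
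\[
(x_c-x_a)+|x_a+x_c-2x_b|+2h>\left(1+\frac1N\right)(x_c-x_a+4h).
\]
Hence $|x_a+x_c-2x_b|>2h+(x_c-x_a)/N$. Lemma~\ref{lem:count} and~\eqref{eq:marks} now give $\sum_i\nu_i\le64h(D/h)^{1-\eta}$.
\end{proof}

\subsection{The total weight of light nodes}

Let $F_h(K)$ be the total weight of those nodes of $K$ whose weight is at most $h$.

\begin{lemma}
\label{lem:light}
For every subtree $K$ of an irreducible tree and every $h>0$,
\[
F_h(K)\le192N\,h^\gamma p(K)^{1-\gamma}.
\]
\end{lemma}

\begin{proof}
The proof is by induction on the number of nodes of $K$. We keep the notation of Lemma~\ref{lem:path}. If $h>D$, the claim follows from $F_h(K)\le D$, so assume $h\le D$.

Put $\tau_j=R_j/D$. For $s>0$, let $\mu(s)$ be the sum of those $\tau_j$ for which $\tau_j^{-\gamma}\ge s$. Lemma~\ref{lem:path}(a) gives $\mu(s)\le1/2$. For $s\ge1$, Lemma~\ref{lem:path}(c), with $Ds^{-1/\gamma}$ in place of $h$, gives $\mu(s)\le64s^{-12}$. Therefore,
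\[
\sum_j\tau_j^{1-\gamma}
=\int_0^\infty\mu(s)\,ds
\le\frac34+\int_{3/2}^\infty64s^{-12}\,ds
=\frac34+\frac{64}{11}\left(\frac23\right)^{11}
<\frac56.
\]
Apply Lemma~\ref{lem:path}(b) to $Q$, and apply the induction hypothesis to each branch, if there are any. Since $(h/D)^\eta\le(h/D)^\gamma$,
\begin{align*}
F_h(K)&\le32Nh^\gamma D^{1-\gamma}+192Nh^\gamma\sum_jR_j^{1-\gamma}\\
&\le(32+160)Nh^\gamma D^{1-\gamma}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Approximation with many stations]
\label{thm:upper}
Let $N$ satisfy $\theta(N)<1/2$, and put
\[
\ell_N=\exp\left(\frac{12\log(192N^2)\log(2N^2)}{\log\bigl(1/(2\theta(N))\bigr)}\right).
\]
For every instance and every integer $\ell\ge\ell_N$,
\[
A_\ell\le\left(1+\frac2N\right)\OPT.
\]
\end{theorem}

\begin{proof}
Take an irreducible tree $T$ of total weight $S=\OPT$, and set $h=S/\ell_N$. Since $\ell_N=(192N^2)^{1/\gamma}$, Lemma~\ref{lem:light} gives $F:=F_h(T)\le S/N$.

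Call a node heavy if its weight exceeds $h$, and light otherwise. There is at least one heavy node, and there are fewer than $\ell_N$ of them. Attach each component of the forest of light nodes to one adjacent heavy node. This partitions $T$ into subtrees $K_u$, one for each heavy node $u$. By Lemma~\ref{lem:merge}(c), $M(K_u)\le\sigma p_u+2(p(K_u)-p_u)$. Summing gives
\[
A_\ell\le\sigma(S-F)+2F\le\sigma S+F\le\left(1+\frac2N\right)S.\qedhere
\]
\end{proof}

\subsection{A station-reduction algorithm and its complexity}

The preceding proof uses irreducibility for only polynomially many subtrees. It therefore yields the following procedure, which does not need to compute $r_3(N)$.

\begin{algorithm}[Reducing the number of stations]
\label{alg:reduce}
\mbox{}\\
\textbf{Input:} A feasible solution of cost $S$ in which every station covers some edge, and an integer $N$ with $\theta(N)<1/2$.\\
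\textbf{Output:} A feasible solution with fewer than $\ell_N$ stations and cost at most $(1+2/N)S$.
\begin{enumerate}
\item Construct the cluster tree $T$ of Lemma~\ref{lem:tree}.
\item Choose a heaviest path of $T$, and do the same recursively in each branch. For each chosen path, list every subtree that consists of a subpath together with all its attached branches of weight at most $h$, where $h$ is zero or a branch weight.
\item If a listed subtree $K$ has at least two nodes and $M(K)\le(1+1/N)p(K)$, contract it and return to Step~2.
\item Declare nodes light in nondecreasing order of weight, for as long as their total weight remains at most $S/N$. Declare the other nodes heavy.
\item Attach each component of light nodes to an adjacent heavy node, and return a best single station for each resulting subtree.
\end{enumerate}
\end{algorithm}

\begin{corollary}
Algorithm~\ref{alg:reduce} is correct. For rational lengths and budgets, it runs in time polynomial in the input size.
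\end{corollary}

\begin{proof}
Consider the last execution of Step~2. Along its decomposition, the proofs of Lemmas~\ref{lem:path} and~\ref{lem:light} apply~\eqref{eq:irredge} and~\eqref{eq:irrnode} only to listed subtrees. Hence the conclusion of Lemma~\ref{lem:light} holds for $T$, and Step~4 declares light every node of weight at most $S/\ell_N$. The bounds on the number of stations and the cost follow as in Theorem~\ref{thm:upper}.

There are fewer than $|V|$ contractions. Each execution of Step~2 lists $O(|V|^4)$ subtrees, and $M(K)$ is computed from the response costs with $O(|V||E|)$ operations.
\end{proof}

\section{A matching lower bound for large station limits}
\label{sec:lower}

\subsection{A recursive construction}

By Lemma~\ref{lem:line}, we need a set $Z$ in which every interval spanning several gaps has its midpoint far from all positions. A Cantor set with progression-free digits is not enough. Two neighboring copies in such a set span an interval whose midpoint is exactly the midpoint of the gap between them. We destroy this symmetry by inserting a perturbed separator between neighboring copies.

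Fix $J\ge3$, put $t=r_3(J)$, and let $s_1<\cdots<s_t$ form a progression-free subset of $\{1,\ldots,J\}$. Define
\[
\varphi_0=\frac16,\qquad \varphi_i=\frac{s_i}{12J}\quad(1\le i\le t).
\]
These numbers are distinct multiples of $1/(12J)$ in $(0,1/6]$. They form a progression-free set, because $\{s_1,\ldots,s_t,2J\}$ does. The \emph{separators} are
\[
f_0=-9J+3+\varphi_0,\qquad f_t=18J+3+\varphi_t,
\]
\[
f_i=9s_i+3+\varphi_i\quad(1\le i<t).
\]
Put $\Lambda=f_t-f_0<27J$. Starting from $Z_0=\{0,1\}$, define
\[
Z_k'=\{f_0,\ldots,f_t\}\cup\bigcup_{i=1}^t(9s_i+Z_{k-1}),
\qquad
Z_k=\frac{Z_k'-f_0}{\Lambda}.
\]
We call $9s_i+Z_{k-1}$ the $i$th \emph{copy}. Separators and copies alternate along the line. Every point of $Z_k'$ other than $f_0$ and $f_t$ lies in $[9,9J+1]$, and hence at distance more than $9J$ from both. Consequently,
\begin{equation}
\label{eq:middle}
\{0,1\}\subseteq Z_k\subseteq\{0,1\}\cup[1/3,2/3].
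\end{equation}
Each gap within a copy is a gap of $Z_k'$. By induction, $Z_k$ has at least $t^k$ gaps of length $\Lambda^{-k}$.

\subsection{The cost of merging gaps}

\begin{lemma}[Asymmetry of the construction]
\label{lem:asym}
Let $a\le y\le y'\le b$ be points of $Z_k$, where $y$ and $y'$ are equal or consecutive. Then
\[
|a+b-y-y'|\ge\frac{(y-a)+(b-y')}{324J^2}.
\]
\end{lemma}

\begin{proof}
Write $\Gamma=a+b-y-y'=(b-y')-(y-a)$. The claim is immediate if $a=y$ or $b=y'$, which settles $k=0$.

Let $k\ge1$, and assume the claim for $k-1$. The statement is invariant under translation and scaling, so we work in $Z_k'$. There the right-hand side is less than $27J/(324J^2)=1/(12J)$. Thus it suffices to show $|\Gamma|\ge1/(12J)$ whenever the claim does not follow directly.

Every separator lies in $9\mathbb Z+3+[0,1]$, and every other point lies in $9\mathbb Z+[0,1]$. Count the separators in the pairs $(a,b)$ and $(y,y')$, with multiplicity.

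\smallskip
\noindent\textit{Case 1: the counts differ.}
They differ by $1$ or $2$, so $\Gamma$ is within distance $2$ of a multiple of $3$ that is not a multiple of $9$. Hence $|\Gamma|\ge1$.

\smallskip
\noindent\textit{Case 2: both counts are $2$.}
No two separators are consecutive, so $y=y'=f_j$ for some $j$. Write $a=f_i$ and $b=f_l$. If $i=j=l$, then $a=y$. Otherwise, $\Gamma$ differs by an integer from $\varphi_i+\varphi_l-2\varphi_j$, whose absolute value lies in $[1/(12J),1/3]$. Thus $|\Gamma|\ge1/(12J)$.

\smallskip
\noindent\textit{Case 3: both counts are $1$.}
One of $y,y'$ is a separator $f_j$. The other is an extreme point of a copy, and is therefore an integer. Write $\{a,b\}=\{f_i,z\}$, where $z$ belongs to a copy. If $i=j$, then $a=y$ or $b=y'$, since $a\le y<y'\le b$. Otherwise, $\Gamma$ differs by an integer from $z+\varphi_i-\varphi_j$, and
\[
\frac1{12J}\le|\varphi_i-\varphi_j|\le\frac16.
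\]
By~\eqref{eq:middle}, $z$ is an integer or has distance at least $1/3$ from every integer. Either way, $|\Gamma|\ge1/(12J)$.

\smallskip
\noindent\textit{Case 4: both counts are $0$.}
The points $y,y'$ lie in the same copy, say the $j$th. Let $a$ and $b$ lie in the $i$th and $l$th copies. If $i=j=l$, the induction hypothesis applies. Otherwise, $s_i+s_l\ne2s_j$, and $|\Gamma|\ge9-2=7$.
\end{proof}

\begin{theorem}[Lower bound with many stations]
\label{thm:lower}
Let $J\ge3$, $k\ge1$, and $1\le\ell\le r_3(J)^k/2$. The tree $G(Z_k)$ satisfies
\[
\frac{A_\ell}{\OPT}\ge1+\frac1{648J^2}\left(\frac{\theta(J)}{27}\right)^k.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:line}, $\OPT=1/2$. Let $[a,b]$ be one of the at most $\ell$ intervals $[a_{j-1},a_j]$ given by that lemma. A position nearest to $(a+b)/2$ lies in $[a,b]$. It can be written as $(y+y')/2$, where $a\le y\le y'\le b$ and $y,y'$ are equal or consecutive points of $Z_k$. By Lemma~\ref{lem:asym},
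\[
2\dev(a,b)\ge\frac{(y-a)+(b-y')}{324J^2}.
\]
The numerator is the total length of all gaps in $[a,b]$, with at most one exception. Over all the intervals, at most $\ell$ gaps are omitted. At least $t^k-\ell\ge t^k/2$ gaps of length $\Lambda^{-k}$ are therefore counted, and
\[
\frac{A_\ell}{\OPT}-1\ge\frac{t^k\Lambda^{-k}}{648J^2}\ge\frac1{648J^2}\left(\frac t{27J}\right)^k.\qedhere
\]
\end{proof}

\subsection{Combining the upper and lower bounds}

\begin{theorem}[Number of stations for a given accuracy]
\label{thm:rate}
There are absolute constants $c,C>0$ such that, for all sufficiently large $N$,
\[
c\,\frac{(\log N)^2}{\log(N/r_3(N))}
\le\log L(N)\le
C\,\frac{(\log N)^2}{\log(N/r_3(N))}.
\]
The lower bound holds even when the instances are restricted to trees of maximum degree three.
\end{theorem}

\begin{proof}
For large $N$, we have $\theta(N)\le1/16$. By~\eqref{eq:theta},
\[
2\theta(2N)\le4\theta(N)\le\theta(N)^{1/2}<1.
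\]
Theorem~\ref{thm:upper}, applied with $2N$, gives $L(N)\le\lceil\ell_{2N}\rceil$. The denominator in the definition of $\ell_{2N}$ is at least $\frac12\log(1/\theta(N))$, which proves the upper bound.

For the lower bound, take
\[
J=\lfloor N^{1/4}\rfloor,\qquad
k=\left\lfloor\frac{\log J}{\log(27/\theta(J))}\right\rfloor.
\]
Behrend's bound in~\eqref{eq:roth} shows that $k\to\infty$ and that $r_3(J)\ge\sqrt J$ for large $N$. By the choice of $k$, we have $(\theta(J)/27)^k\ge1/J$. For $J>648$ and every $\ell\le r_3(J)^k/2$, Theorem~\ref{thm:lower} now gives
\[
\rho_\ell\ge1+\frac1{648J^3}>1+\frac1N.
\]
Hence
\[
\log L(N)\ge\frac k2\log J-\log2
=\Omega\left(\frac{(\log N)^2}{\log(27/\theta(J))}\right).
\]
Finally, $\theta(J)\ge\theta(N)/2$ by~\eqref{eq:theta}. The denominator is thus at most $\log(54/\theta(N))=O(\log(1/\theta(N)))$.
\end{proof}

\begin{corollary}
\label{cor:rate}
There are absolute constants $c,C>0$ such that, for all sufficiently large $\ell$,
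\[
1+\exp\bigl(-C(\log\ell)^{2/3}\bigr)\le\rho_\ell\le1+\exp\bigl(-c(\log\ell)^{9/17}\bigr).
\]
More generally, for each fixed $0<\beta\le1/2$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $r_3(N)\le N\exp\bigl(-\Omega((\log N)^\beta)\bigr)$ as $N\to\infty$;
\item[(ii)] $\rho_\ell\le1+\exp\bigl(-\Omega((\log\ell)^{1/(2-\beta)})\bigr)$ as $\ell\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
By monotonicity, $\rho_\ell\le1+1/N$ holds exactly when $\ell\ge L(N)$. Hence (ii) is equivalent to $\log L(N)=O((\log N)^{2-\beta})$. By Theorem~\ref{thm:rate}, this is equivalent to (i). The upper bound in~\eqref{eq:roth} gives (i) with $\beta=1/9$, and then $1/(2-\beta)=9/17$.

The lower bound in~\eqref{eq:roth} and Theorem~\ref{thm:rate} give $\log L(N)=\Omega((\log N)^{3/2})$. For a sufficiently large constant $C$ and $N=\lfloor\exp(C(\log\ell)^{2/3})\rfloor$, we thus have $L(N)>\ell$, and so $\rho_\ell>1+1/N$.
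\end{proof}

Any improvement of the exponent $1/9$ in~\eqref{eq:roth}, such as that of~\cite{raghavan2026}, improves the exponent $9/17$ through this equivalence.

\section{Conclusion and future directions}
\label{sec:conclusion}

The best two-station solution of Em-VC has approximation ratio exactly $88/73$, and the ratio tends to $1$ as the station limit grows. We determined the logarithm of the number of stations needed for a given accuracy, up to a constant factor, in terms of $r_3$. By Corollary~\ref{cor:rate}, an upper bound on $\rho_\ell$ with the exponent $2/3$ holds if and only if Behrend's construction is optimal up to the constant in its exponent. The exact values of $\rho_\ell$ for $\ell\ge3$ remain unknown, and we do not know whether the instances $G(Z)$ are extremal for every $\ell$. Another direction is to find out whether $k$-fold coverage admits near-optimal solutions whose number of stations depends only on $k$ and the accuracy.

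\section*{Declaration of generative AI and AI-assisted technologies}

This manuscript, including its proofs, was prepared by an AI assistant.

\end{document}
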